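# Pruning or Collapse under $D$-Gating: The Critical Weight Decay for Gradient Flow on Wide Analytic Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

$D$-Gating replaces the non-smooth group penalty $L_{2,2/D}$ by weight decay on a gated parametrization with the same local minima. For $D\ge3$ the empty network is one of these minima, so the equivalence does not say whether training returns anything useful. We answer this question for gradient flow on one wide layer of $J$ analytic units with normalized inner weights, such as smooth neurons or softmax attention heads. We assume squared or cross-entropy loss, fan-in initialization, gates near one, and a regularization strength $J^{-\beta}\le\lambda\le1$ with $\beta<1$. For every data distribution, the outcome is governed by $\Lambda=\lambda J^{1-2/D}$. If $\Lambda$ exceeds a constant, all units die with high probability. If $\Lambda\to0$, the final risk tends to the best risk attainable at any width. With randomly perturbed gates, only $O(\log^m J)$ units survive, where $m$ is the dimension of a unit's inner weights. For cross-entropy, we also prove collapse under SGD with arbitrary batches and non-summable learning rates $\eta_t$, provided $\sigma=1/J+\sup_t\eta_t$ is small and $\lambda\ge\sigma^b$ with $b<1/3$.

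## 1 Introduction

Structured sparsity makes a network cheaper by deleting whole components, such as neurons, trees or attention heads. The usual plan is to start with many more components than necessary and let a penalty choose among them. $D$-Gating, proposed by Kolb, Frost, Bischl and Rügamer [1], carries out this plan with ordinary gradient methods. Each weight group is multiplied by $D-1$ scalar gates, and weight decay acts on all factors. The resulting smooth objective has the same local minima as $L_{2,2/D}$ regularization. The experiments in [1] favor the non-convex depths $D=3$ and $D=4$.

**Which minimum is reached** At these depths, an equivalence of local minima leaves the result of training open. Accurate sparse networks can be local minima, and the network with no units always is one. Adding units can only lower the optimal objective value, which suggests that a wide starting point is a safe choice. We examine whether it is.

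> **Research question**: For which widths and regularization strengths does gradient training of a non-linear $D$-gated layer return a network that is both accurate and sparse?

### 1.1 Related literature

**Differentiable sparsity** Factorizations that turn weight decay into a sparsity penalty are developed in [1–4], with guarantees centered on the landscape. We use the exponential decay of imbalance proved in [1]. Recovery guarantees are available for gated linear regression under incoherence [5] and for column pruning in matrix sensing [6]. For scalar weights, factorized gradient flow has a mirror structure [7, 8], which we use in Theorem 2(b). Shared gates do not have this structure [5], and our other results do not need it.

**Wide networks and weight decay** The closest precursor of our collapse theorem is due to Lewkowycz and Gur-Ari [9]. They show, assuming a conjecture on correlation functions, that weight decay makes the tangent kernel and the output of an infinitely wide homogeneous network decay. They fix $\lambda$ and use a width-dependent output scaling, which itself strengthens the penalty. We work at finite width for all times, without such a scaling, and locate the transition from both sides.

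At fixed width, vanishing weight decay leads from interpolation to norm reduction [10, 11]. Global convergence theory for wide shallow networks [12–14] relies on an objective that is convex in the distribution of units. For exact sparsity, it covers the total variation penalty, which corresponds to $D=2$. Our bound on the movement of inner weights is in the spirit of lazy training [15], but needs no lower bound on a kernel eigenvalue.

**Non-convex penalties** Weight decay makes the origin a local minimum in deep factorizations, and a global one for large $\lambda$ [16, 17]. The collapse proved here occurs at vanishing $\lambda$, where the origin is far from optimal. Bounds on the support of local minimizers of concave penalties appear in [18, 19]. Theorem 3 combines the second-order argument of [18] with polynomial approximation.

### 1.2 Our contributions

We study gradient flow on one layer of $J$ analytic units with inner weights on a compact manifold, for $D\ge3$ and $J^{-\beta}\le\lambda\le1$ with $\beta<1$. We show that the critical regularization strength has order
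$$J^{-(1-2/D)},$$
with no logarithmic gap. Above it, every unit dies (Theorem 1). Below it, the final risk satisfies an oracle inequality against networks of any width (Theorem 2). With randomly perturbed gates, polylogarithmically many units survive (Theorem 3). All constants are uniform over the data distribution, so the results cover empirical and population risks alike.

To our knowledge, no earlier result gives both accuracy and exact sparsity for gradient training of such a layer with a non-convex group penalty. We also extend the collapse to SGD with arbitrary batches, for cross-entropy and a smaller range of $\lambda$ (Theorem 4). This addresses part of the question on learning rates and schedules raised in [1].

## 2 Problem statement

We consider a layer of $J$ units,
$$f(x)=\sum_{j=1}^J\varphi(x,v_j)\,w_j\in\mathbb R^q,$$
with weight groups $w_j\in\mathbb R^p$, inner weights $v_j\in M$ and a measurable feature map $\varphi(x,v)\in\mathbb R^{q\times p}$. Unit $j$ is removed when $w_j=0$.

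**Assumption 1** (Analytic units). $M$ is a compact real-analytic submanifold of a Euclidean space, without boundary and of dimension $m\ge1$. For every input $x$, the map $\varphi(x,\cdot)$ extends holomorphically to one fixed complex neighborhood of $M$, where its norm is at most $B$.

For bounded inputs and inner weights of fixed norm, this covers:

- tanh, GELU and SiLU neurons, with $w_j$ the outgoing weights;
- softmax attention heads, with $v_j$ the query and key matrices and $w_j$ the value-output matrix;
- trees with sigmoid splits, with $w_j$ the leaf values.

The risk is $\mathcal L_0(f)=\mathbb E_P\,\ell(y,f(x))$, where $P$ is any distribution, possibly an empirical one. The loss is either $\ell(y,z)=\frac12\|y-z\|^2$ with $\mathbb E\|y\|^2\le B$, or softmax cross-entropy. Both are non-negative and convex in $z$, with $1$-Lipschitz gradient. The problem that $D$-Gating aims to solve is
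$$\underset{w,\,v}{\text{minimize}}\quad \mathcal L_0(f)+\lambda\sum_{j=1}^J\|w_j\|^{2/D}.\tag{1}$$

We compare the trained layer with networks of arbitrary width [20]. For an $\mathbb R^p$-valued measure $\nu$ on $M$ with finite total variation $\|\nu\|$, set
$$f_\nu=\int\varphi(\cdot,v)\,\nu(dv),\qquad \mathcal L_\star=\inf_\nu\mathcal L_0(f_\nu).$$
Finite networks correspond to atomic measures, and they approximate every $f_\nu$ uniformly.

## 3 Training a wide layer via $D$-Gating

### 3.1 Gating variables and differentiable penalty

Following [1], write $w_j=\gamma_j^\odot\omega_j$ with $\gamma_j^\odot=\prod_{d=1}^{D-1}\gamma_{j,d}$, and collect the factors in $\theta_j=(\omega_j,\gamma_{j,1},\dots,\gamma_{j,D-1})$. All parameters follow the gradient flow of
$$\mathcal L(\theta,v)=\mathcal L_0(f)+\frac\lambda D\sum_{j=1}^J\|\theta_j\|^2,\tag{2}$$
with the Riemannian gradient on $M$. As in [1], the ungated weights $v_j$ are trained but not penalized. The sublevel sets of $\mathcal L$ are compact, so the flow exists for all $t\ge0$. We abbreviate
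$$\mu=\frac{2\lambda}D,\qquad \alpha_t=e^{-\mu t},\qquad \Lambda=\lambda J^{1-2/D}.$$

Let $r_t=-\nabla_z\ell(y,f_t(x))$ be the residual, and let
$$g_t(v)=\mathbb E_P[\varphi(x,v)^\top r_t]$$
be the signal that a unit at $v$ receives. Then
$$\dot\omega_j=\gamma_j^\odot g_t(v_j)-\mu\omega_j,\qquad \dot\gamma_{j,d}=\Big(\prod_{d'\ne d}\gamma_{j,d'}\Big)\omega_j^\top g_t(v_j)-\mu\gamma_{j,d}.\tag{3}$$
Inner products and norms of functions of the data are taken in $L^2(P)$.

### 3.2 Initialization and conventions

The $v_j(0)$ are uniform on $M$ and $\omega_j(0)\sim\mathcal N(0,J^{-1}I_p)$, all independently. The gates start anywhere in $[1,4/3]$, independently of the other parameters. This includes the choice $\gamma_{j,d}(0)=1$ of [1].

Fix $\beta\in(1-2/D,1)$ and $\delta\in(0,1)$. Unless stated otherwise,
$$D\ge3,\qquad J\ge J_0,\qquad J^{-\beta}\le\lambda\le1.$$
The constants $J_0,C,c$ depend only on the data of Assumption 1, on $p,q,D,\beta,\delta$, and on any exponent named in the statement. They do not depend on $P$, $J$, $\lambda$ or time.

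Put $\kappa=(1-\beta)/(2m+4)$ and $h_J=J^{-\kappa}$. Let $\mathcal E$ be the event that:

- **(E1)** every geodesic ball of radius $h\in[h_J/2,1]$ contains at least $cJh^m$ of the points $v_j(0)$;
- **(E2)** $\max_j\|\omega_j(0)\|\le J^{-1/3}$, $\ \sum_j\|\omega_j(0)\|^2\le C$ and $\mathcal L_0(f_0)\le C$.

This event has probability at least $1-\delta$ (Appendix A.1).

## 4 Theoretical results

Spreading a function of unit total variation evenly over $J$ units incurs the penalty $\lambda J\cdot J^{-2/D}=\Lambda$. Concentrating it on a few units is much cheaper. Our results show that the cost of the evenly spread representation nevertheless decides whether the layer survives. All proofs are in Appendix A.

### 4.1 Energy balance and load sharing

Let $E_t=\|\nabla_{\theta,v}\mathcal L_0\|^2$ and $S_t=\sum_j\|\omega_j\|^2$ along the flow.

**Lemma 1** (Energy balance). *Let $D\ge2$. On $\mathcal E$, the gates stay positive, and there are constants $I_{j,d}\in[1-1/D,2]$ such that*
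$$\gamma_{j,d}(t)^2=\|\omega_j(t)\|^2+I_{j,d}\,\alpha_t^2.\tag{4}$$
*Moreover,*
$$\tfrac{d}{dt}\mathcal L_0(f_t)=-E_t+D\mu\langle r_t,f_t\rangle,\qquad \dot S_t=2\langle r_t,f_t\rangle-2\mu S_t,\tag{5}$$
*and for all $t\le t'$ and $k\ge0$,*
$$\int_t^{t'}E_s\,ds\le C\big(1+\mu(t'-t)\big),\qquad \|g_t\|_{C^k}\le C_k.\tag{6}$$

The bound on $E_t$ does not grow with $J$, so the average unit receives little signal. A single exceptional unit could still keep the layer alive. To exclude this, we use that a smooth function which is large at one point is large at many nearby units.

**Lemma 2** (From averages to maxima). *Let $0<h_0\le1$, and suppose every ball of radius $h\in[h_0,1]$ contains at least $cJh^m$ of the points $v_1,\dots,v_J$. Let $G:M\to\mathbb R^p$ satisfy $\|G\|_{C^k}\le C_k$ for all $k$, and put $[G]^2=J^{-1}\sum_j\|G(v_j)\|^2$. Then, for each $\epsilon\in(0,1)$,*
$$\|G\|_{C^1}\le C\big([G]^{1-\epsilon}+h_0^{1/\epsilon}\big).$$

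**Lemma 3** (Load sharing). *Let $D\ge2$ and $T=\mu^{-1}\log J$. On $\mathcal E$, every ball of radius $h\in[h_J,1]$ contains at least $cJh^m$ units that stay in it throughout $[0,T]$. For each $\vartheta\in(0,1/2)$,*
$$\|g_t\|_\infty\le C\Big(\frac{E_t}{J\alpha_t^{2D-2}}\Big)^{\vartheta}+CJ^{-2}\qquad(0\le t\le T).\tag{7}$$

While the gates are large, the units jointly keep the signal small everywhere on $M$. When they can no longer do so, their gates may already be too small to respond to it.

### 4.2 Collapse above the critical scale

**Theorem 1** (Collapse). *There is a constant $\Lambda_0$ such that, if $\lambda\ge\Lambda_0J^{-(1-2/D)}$, then on $\mathcal E$,*
$$\|w_j(t)\|\le3^{D/2}e^{-2\lambda t}\qquad\text{for all }j\text{ and all }t\ge0.$$

For any fixed $\lambda\in(0,1]$, a sufficiently wide layer therefore loses all its units. By (11) below, the empty network has the largest risk among all stationary points of (2). In contrast, the optimal value of (1) is non-increasing in $J$, and is close to $\mathcal L_\star$ when $\lambda$ is small and $J$ is large.

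### 4.3 Accuracy and sparsity below the critical scale

Let $\mathcal L_\infty$ be the limit of the decreasing objective (2). It bounds the final risk from above.

**Theorem 2** (Oracle inequality). *On $\mathcal E$, the following holds for all $R\ge1$, $\varepsilon\ge0$ and $\nu$ with*
$$\|\nu\|\le R,\qquad \mathcal L_0(f_\nu)\le\mathcal L_\star+\varepsilon,\qquad \rho:=\Lambda R^{2/D}\le1.$$

*(a) For every $D\ge2$, every group size $p$ and every $\xi\in(0,1)$,*
$$\mathcal L_\infty\le\mathcal L_\star+D\varepsilon+CR^{\xi}\rho^{1-\xi}.$$

*(b) For $D\ge3$ and $p=1$,*
$$\mathcal L_\infty\le\mathcal L_\star+D\varepsilon+23\rho+CRJ^{-\kappa}.$$

In part (b), the unit and its dimension enter only through the last term. For $D=2$ we have $\Lambda=\lambda$, so part (a) shows that the width effect is specific to $D\ge3$.

**Theorem 3** (Exact sparsity). *For every $J\ge1$ and $\lambda\in(0,1]$, the flow converges to a stationary point of (2). If the initial gates have a joint density, then almost surely the limit has at most*
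$$C\log^m(2/\lambda)$$
*non-zero groups. If $P$ is supported on $n$ samples, it also has at most $nq$ non-zero groups.*

An arbitrarily small random perturbation of unit gates provides the density.

### 4.4 The phase transition

Write $f_\infty$ for the limiting network.

**Corollary 1** (Pruning or collapse). *Fix $P$, let $J\to\infty$, and let $\lambda=\lambda_J\in[J^{-\beta},1]$.*

*(i) If $\lambda J^{1-2/D}\to\infty$, then $f_\infty=0$ with probability tending to one.*

*(ii) If $\lambda J^{1-2/D}\to0$, then $\mathcal L_0(f_\infty)\to\mathcal L_\star$ in probability. If the initial gates have a joint density, $O(\log^mJ)$ units survive.*

*(iii) In both cases, the risk at time $(\log J)/(4\lambda)$ tends to $\mathcal L_\star$ in probability.*

A collapsing layer thus fits the data first and forgets it afterwards. Below the critical scale, the number of survivors cannot be improved in general.

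**Corollary 2** (Order-optimal tradeoff). *Let $\lambda=J^{-\beta}$ and $0<a<\beta-1+2/D$. Fix $P$ such that some $f_\nu$ attains $\mathcal L_\star$, and let the initial gates have a joint density. For large $J$, with probability at least $1-\delta$, the limit has excess risk at most $J^{-a}$ and $O(\log^mJ)$ units. For each $m$ there is such an instance in which every network with excess risk at most $J^{-a}$ has $\Omega(\log^mJ)$ units.*

### 4.5 Collapse under SGD dynamics

At step $t$, SGD takes a gradient step of size $\eta_t$ on (2), with $P$ replaced by the empirical distribution of a batch. The inner weights move along the exponential map of $M$.

**Theorem 4** (Collapse for arbitrary batches and schedules). *Let $\ell$ be the cross-entropy loss and $b\in(0,1/3)$. There is $\sigma_0>0$ with the following property. Suppose that*
$$\sum_t\eta_t=\infty,\qquad \sigma:=\frac1J+\sup_t\eta_t\le\sigma_0,\qquad \sigma^b\le\lambda\le1.$$
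*Then, on $\mathcal E$, all $\theta_j$ converge to zero for every sequence of batches.*

The batches may be chosen adaptively. The learning rate may stay fixed as $J$ grows, although the curvature of the risk can be of order $J$. For $D=3$ and $\eta_t\le1/J$, the theorem reaches every exponent below the critical exponent $1/3$ of the flow.

## 5 Modularity

The collapse does not require the gated layer to produce the network's output. Consider a residual block
$$z\longmapsto \operatorname{Norm}\Big(z+\sum_j\varphi(z,v_j)w_j\Big),\qquad \operatorname{Norm}(z)=\frac{z}{\sqrt{1+\|z\|^2}},$$
placed anywhere in a deeper network.

**Corollary 3** (One wide layer inside a deep network). *Suppose the samples lie in a compact set, the loss is non-negative, and the loss, $\varphi$ and the rest of the network are smooth. Suppose the remaining parameters lie on a fixed compact manifold and are trained along with the block, without a penalty. Then Theorems 1 and 4 hold for the block, with constants that also depend on the rest of the network and on the loss.*

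## 6 Discussion

For $D\ge3$, the shared local minima of (1) and (2) do not predict what gradient flow returns on a wide analytic layer. Survival is decided by $\lambda J^{1-2/D}$. This gives a scaling rule: to stay below the critical scale as the layer widens, $\lambda$ must decrease at least like $J^{-1/3}$ for $D=3$ and like $J^{-1/2}$ for $D=4$. Well below that scale, and with perturbed gates, a single run of gradient flow both fits the data and removes all but polylogarithmically many units.

**Limitations and future work** We locate the transition up to constants and do not describe the window in which $\Lambda$ is of order one. The constants and the required width may grow rapidly with $m$, so the theorems make no numerical prediction for the architectures in [1]. We treat one wide layer with analytic units and compact inner weights. ReLU units, several wide gated layers and $\lambda$ of order $1/J$ or smaller are not covered. For SGD we prove only collapse, and the exponent matches that of the flow only for $D=3$. Adaptive optimizers may behave differently, because they do not shrink all units at a common rate.

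## Appendix A Missing proofs

### A.1 Probability of $\mathcal E$

Take an $(h_J/8)$-net of $M$ of polynomial size, and consider the balls around its points with dyadic radii in $[h_J/8,1]$. Each has expected count at least $cJh_J^m\ge cJ^{1/2}$. By Chernoff's bound and a union bound, all counts are at least half their expectations with probability tending to one. Every ball of radius $h\in[h_J/2,1]$ contains one of these balls with radius at least $h/4$. This gives (E1).

The first part of (E2) follows from Gaussian tail bounds. Independence and centering give $\mathbb E S_0=p$ and $\mathbb E\|f_0\|^2\le C$. A non-negative function with $1$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2\ell$, so $\mathcal L_0(f_0)\le2\mathcal L_0(0)+\|f_0\|^2$. Markov's inequality gives the rest of (E2). ∎

### A.2 Proof of Lemma 1

By (3), the imbalance $\gamma_{j,d}^2-\|\omega_j\|^2$ has derivative $-2\mu$ times itself, as in [1, Lemma 2]. Its initial value $I_{j,d}$ lies in $[1-1/D,2]$ by (E2). This proves (4) and shows that no gate can vanish.

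The network is homogeneous of degree $D$ in $\theta$, so $\theta^\top\nabla_\theta\mathcal L_0=-D\langle r_t,f_t\rangle$. This gives the first identity in (5). The second follows from (3) and $\sum_jw_j^\top g_t(v_j)=\langle r_t,f_t\rangle$.

Convexity gives, for every $\nu$,
$$\langle r_t,f_t\rangle\le\mathcal L_0(f_\nu)-\mathcal L_0(f_t)+\int g_t^\top d\nu.\tag{8}$$
With $\nu=0$ we obtain
$$\tfrac d{dt}\mathcal L_0(f_t)\le-E_t+D\mu\big(\mathcal L_0(0)-\mathcal L_0(f_t)\big).$$
Hence $\mathcal L_0(f_t)\le\max\{\mathcal L_0(0),\mathcal L_0(f_0)\}\le C$, and integration gives the first bound in (6). The second follows from $\|r_t\|^2\le2\mathcal L_0(f_t)$ and Cauchy's estimates for $\varphi$. ∎

### A.3 Proof of Lemma 2

We use the interpolation inequality on a compact manifold [21]:
$$\|G\|_{C^1}\le C\|G\|_\infty^{1-1/k}\|G\|_{C^k}^{1/k}.$$
With $A=\|G\|_\infty$, it gives $\|G\|_{C^1}\le CA^{1-1/k}$. Thus $\|G\|\ge A/2$ on a ball of radius $h=cA^{1/k}\le1$ around a maximizer.

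If $h\ge h_0$, counting the points in this ball gives $[G]^2\ge cA^{2+m/k}$. If $h<h_0$, then $A\le Ch_0^k$. In either case,
$$\|G\|_{C^1}\le C[G]^{(2k-2)/(2k+m)}+Ch_0^{k-1}.$$
Since $[G]\le C_0$ and $h_0\le1$, a sufficiently large $k$ proves the claim. ∎

### A.4 Proof of Lemma 3

Let $l_j$ be the length of the path of $v_j$ on $[0,T]$. Since $\sum_j\|\dot v_j\|^2\le E_t$, the Cauchy–Schwarz inequality and (6) give
$$\sum_jl_j^2\le T\int_0^TE_t\,dt\le CJ^\beta\log^2J.$$
So at most $CJ^{\beta+2\kappa}\log^2J$ units have $l_j>h_J/2$. This number is $o(Jh_J^m)$, because $\beta+(m+2)\kappa<1$. Apply (E1) to the concentric ball of radius $h/2$ and discard these units. This proves the first claim.

By (4),
$$E_t\ge\sum_j(\gamma_j^\odot)^2\|g_t(v_j)\|^2\ge cJ\alpha_t^{2D-2}[g_t]^2,$$
where $[g_t]$ is computed at the points $v_j(t)$. Apply Lemma 2 with $h_0=h_J$ and $\epsilon=\min\{1-2\vartheta,\kappa/2\}$. As $[g_t]\le C$, this yields (7). ∎

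### A.5 Proof of Theorem 1

We bound the total signal available to any unit,
$$Q=\int_0^\infty\alpha_t^{D-2}\|g_t\|_\infty\,dt.$$
Let $W_k=[k/\mu,(k+1)/\mu]$ for integers $k\ge0$, and define the real number $k_*$ by $e^{(2D-2)k_*}=J/\mu$. For large $J$ we have $0<k_*\le\log J-1$, so (7) applies on $W_k$ whenever $k\le k_*$.

Choose $\vartheta<1/2$ with $(2D-2)\vartheta=D-3/2$. By (6), $\int_{W_k}E_t\,dt\le C$. For $k\le k_*$, Jensen's inequality gives
$$\mu\int_{W_k}\|g_t\|_\infty\,dt\le C\Big(\frac{\mu e^{(2D-2)k}}J\Big)^\vartheta+CJ^{-2}=Ce^{-(D-3/2)(k_*-k)}+CJ^{-2}.$$
For $k>k_*$, the left side is at most $C$ by (6). Multiplying by $\mu^{-1}e^{-(D-2)k}$ and summing,
$$Q\le\frac C\mu e^{-(D-2)k_*}\Big(\sum_{k\le k_*}e^{-(k_*-k)/2}+\sum_{k>k_*}e^{-(D-2)(k-k_*)}\Big)+\frac C{\mu J^2}.$$
Both sums are bounded because $D\ge3$. Also,
$$\mu^{-1}e^{-(D-2)k_*}=(\mu J^{1-2/D})^{-D/(2D-2)}.$$
Therefore $Q\le C\Lambda^{-D/(2D-2)}+C/J$. Choose $\Lambda_0$ and $J_0$ so that $Q<\frac12\,3^{-(D-1)/2}$.

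Put $\tilde\omega_j=\omega_j/\alpha_t$. Equations (3) and (4) give
$$\frac d{dt}\tilde\omega_j=\alpha_t^{D-2}\prod_{d=1}^{D-1}\big(I_{j,d}+\|\tilde\omega_j\|^2\big)^{1/2}\,g_t(v_j).\tag{9}$$
Initially $\|\tilde\omega_j\|\le1/2$. While $\|\tilde\omega_j\|\le1$, its total displacement is at most $3^{(D-1)/2}Q<1/2$, so it never reaches norm one. Consequently $\|\omega_j\|\le\alpha_t$ and $\gamma_{j,d}\le\sqrt3\,\alpha_t$ for all $t$. The claim follows from $\alpha_t^D=e^{-2\lambda t}$. ∎

### A.6 Proof of Theorem 2

We bound the objective at one suitable time and then use that it decreases. Put
$$X_t=\mathcal L_0(f_t)-\mathcal L_\star\ge0,\qquad V_t=X_t+\tfrac D2\mu S_t,\qquad A_t=\int g_t^\top d\nu.$$
By (5) and (8),
$$\dot V_t=-E_t+2D\mu\langle r_t,f_t\rangle-D\mu^2S_t\le-2\mu V_t+2D\mu\varepsilon+2D\mu A_t-E_t.$$
By (4), the objective at time $t$ is at most $\mathcal L_\star+V_t+(D-1)\mu J\alpha_t^2$.

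Since $\rho\le1\le\lambda J$, we have $R\le J$. Choose $t_1\in[0,T]$ with $\alpha_{t_1}^D=R/J$. Then $D\mu J\alpha_{t_1}^2=2\rho$. For large $J$ we also have $V_0\le C\le\mu J$. Integrating the inequality for $V_t$ gives
$$\mathcal L_\infty\le\mathcal L_\star+D\varepsilon+2\rho+H,\qquad H=\int_0^{t_1}e^{-2\mu(t_1-t)}(2D\mu A_t-E_t)\,dt.$$

**Part (a).** Let $z_t=J\alpha_t^{2D-2}/\mu$. We have $|A_t|\le R\|g_t\|_\infty$. For $t\le T$, (7) and Young's inequality, applied in the variable $E_t/\mu$, give
$$2D\mu R\|g_t\|_\infty-E_t\le C\mu\Big[(Rz_t^{-\vartheta})^{1/(1-\vartheta)}+RJ^{-2}\Big].\tag{10}$$
For $t\le t_1$ we have $z_t\ge z_{t_1}=DR^2/(2\rho)$. Choose $\vartheta$ with $(1-2\vartheta)/(1-\vartheta)=\xi$. Then $H\le CR^\xi\rho^{1-\xi}+CRJ^{-2}$. Finally, $RJ^{-2}\le1/J\le\rho\le R^\xi\rho^{1-\xi}$.

**Part (b).** For $p=1$, equation (9) can be integrated. Set
$$\zeta_j(t)=\int_0^{\tilde\omega_j(t)}\prod_{d=1}^{D-1}(I_{j,d}+s^2)^{-1/2}\,ds.$$
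Then $\dot\zeta_j=\alpha_t^{D-2}g_t(v_j(t))$. Since $D\ge3$,
$$|\zeta_j|\le(1-1/D)^{-(D-2)/2}\int_0^\infty\frac{ds}{1+s^2}\le Z:=\frac{\pi\sqrt e}2.$$
The function $\alpha_t^{-D}$ is increasing, so integration by parts gives
$$\Big|\int_0^{t_1}e^{-2\mu(t_1-t)}g_t(v_j(t))\,dt\Big|=\alpha_{t_1}^2\Big|\int_0^{t_1}\alpha_t^{-D}\dot\zeta_j\,dt\Big|\le2Z\alpha_{t_1}^{2-D}.$$

By Lemma 3, every $v\in M$ has a unit that stays within distance $h_J$ of it on $[0,T]$. By (6), replacing $v_j(t)$ by $v$ changes the integral by at most $Ch_J/\mu$. Integrating against $\nu$ and dropping $-E_t$,
$$H\le4DZ\mu R\alpha_{t_1}^{2-D}+CRh_J=8Z\rho+CRJ^{-\kappa}.$$
The claim follows from $2+4\pi\sqrt e<23$. ∎

### A.7 Proof of Theorem 3

**Convergence.** Near any parameter value, the per-sample loss has a holomorphic extension with an integrable bound, so $\mathcal L$ is real-analytic. A bounded trajectory of an analytic gradient flow converges to a stationary point [22].

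We also use the following result [23]. If a $C^1$ map of a manifold to itself has everywhere invertible differential, then the orbits converging to fixed points with an eigenvalue of modulus greater than one start in a null set. Apply this to the time-one map of the flow. When the initialization has a density, the Hessian of $\mathcal L$ at the limit is almost surely positive semidefinite. Fix such a limit.

**First-order condition.** Stationarity in the direction $\theta$, together with (8), gives
$$\mu\|\theta\|^2=D\langle r,f\rangle\le D\big(\mathcal L_0(0)-\mathcal L_0(f)\big)\le C.\tag{11}$$

**Second-order condition.** Let $\mathcal A=\{j:w_j\ne0\}$. For $a\in\mathbb R^{\mathcal A}$, replace $\theta_j$ by $(1+sa_j)^{1/D}\theta_j$. This changes $f$ to $f+s\Delta_a$, where $\Delta_a=\sum_ja_j\varphi(\cdot,v_j)w_j$. The second derivative of $\mathcal L$ at $s=0$ is non-negative, and that of $\mathcal L_0$ is at most $\|\Delta_a\|^2$. Hence
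$$\|\Delta_a\|^2\ge\mu\,\frac{D-2}{D^2}\sum_ja_j^2\|\theta_j\|^2.\tag{12}$$
In particular, the active units are linearly independent in $L^2(P)$. This proves the bound $nq$.

**Approximation.** Cover $M$ by finitely many sufficiently small analytic charts. On each, the Taylor polynomial of $\varphi(x,\cdot)$ of degree less than $N$ has error at most $C2^{-N}$, uniformly in $x$. The columns of the Taylor coefficients span a subspace $U_N\subset L^2(P)$ of dimension at most $CN^m$, and
$$\operatorname{dist}\big(\varphi(\cdot,v)w,\,U_N\big)\le C2^{-N}\|w\|\qquad\text{for all }v,w.$$

If $|\mathcal A|>\dim U_N$, some $a\ne0$ makes $\Delta_a$ orthogonal to $U_N$. For this $a$,
$$\|\Delta_a\|\le C2^{-N}\sum_j|a_j|\,\|\theta_j\|^D\le C2^{-N}\|\theta\|^{D-1}\Big(\sum_ja_j^2\|\theta_j\|^2\Big)^{1/2}.$$
With (11) and (12), this forces $\mu^D\le C4^{-N}$. That is false for $N=\lceil C'\log(2/\lambda)\rceil$ with $C'$ large. For this $N$ we conclude that $|\mathcal A|\le CN^m$. ∎

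### A.8 Proof of Corollary 1

Since $\delta$ is arbitrary, Theorem 1 gives (i). For (ii), fix $\varepsilon>0$ and choose $\nu$ and $R\ge1$ independently of $J$, with $\|\nu\|\le R$ and $\mathcal L_0(f_\nu)\le\mathcal L_\star+\varepsilon$. Then $\rho\to0$, and Theorems 2(a) and 3 apply. Let $\varepsilon\to0$.

For (iii), take the same $\nu$ and put $t_0=(\log J)/(4\lambda)\le T$. Then $\alpha_{t_0}=J^{-1/(2D)}$, so $z_t\ge J^{1/D}$ on $[0,t_0]$. By (5), (8) and (10),
$$\dot X_t\le D\mu\big(\varepsilon+o(1)-X_t\big)$$
uniformly on this interval. Thus $X_{t_0}\le J^{-1/2}X_0+\varepsilon+o(1)$. ∎

### A.9 Proof of Corollary 2

The upper bounds follow from Theorem 2(a), with $\varepsilon=0$ and small $\xi$, and from Theorem 3.

For the lower bound, let $M$ be the torus $(\mathbb R/2\pi\mathbb Z)^m$ and let $x$ be uniform on it. Take $p=q=1$, squared loss, $y\equiv1$ and
$$\varphi(x,v)=\sum_{k\in\mathbb Z^m}e^{-\|k\|_1}e^{ik\cdot(x-v)}.$$
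This product of Poisson kernels satisfies Assumption 1. The uniform probability measure attains $\mathcal L_\star=0$.

Consider a network with $K$ units and risk at most $\varepsilon$, and put $b_k=\sum_jw_je^{-ik\cdot v_j}$. Parseval's identity gives
$$|b_k-\mathbf 1_{k=0}|\le\sqrt{2\varepsilon}\,e^{\|k\|_1}.$$
The matrix $(b_{k-k'})$ indexed by $k,k'\in\{1,\dots,N\}^m$ has rank at most $K$. Its distance from the identity in operator norm is at most $N^me^{mN}\sqrt{2\varepsilon}\le e^{2mN}\sqrt{2\varepsilon}$. It is therefore invertible whenever $N<\log(1/(2\varepsilon))/(4m)$, and then $K\ge N^m$. Take $\varepsilon=J^{-a}$. ∎

### A.10 Proof of Theorem 4

In this proof, $r_t$ and $g_t$ refer to the batch at step $t$, and $\alpha_t=\prod_{s<t}(1-\eta_s\mu)$. For small $\sigma_0$ we have $\alpha_{t+1}\ge\alpha_t/2$. A tilde denotes division by $\alpha_t$, and $\tilde\gamma_j^\odot=\prod_d\tilde\gamma_{j,d}$. Cross-entropy is convex, non-negative and Lipschitz, so for every batch and every parameter value,
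$$\langle r_t,f_t\rangle\le C,\qquad \|g_t\|_{C^k}\le C_k.\tag{13}$$

**Step 1: an absorbing ball.** By (13), the gradient of the batch risk in $\theta_j$ has norm at most $C\|\theta_j\|^{D-1}$. Fix $c_1\in(0,1)$ so small that this is at most $\frac\mu2\|\theta_j\|$ whenever $\|\theta_j\|\le3\sqrt D\,c_1\mu$. Inside this ball, each step multiplies $\|\theta_j\|$ by at most $1-\eta_t\mu/2$, so $\theta_j\to0$.

Let $\tau$ be the first step with $\alpha_\tau\le c_1\mu$. It is finite, and
$$\sum_{s<\tau}\eta_s\le\mu^{-1}\log\frac2{c_1\mu}.$$
We show by induction that, for all $t\le\tau$ and all $j,d$,
$$\|\omega_j(t)\|\le2\sigma^{1/3},\qquad \tfrac12\le\tilde\gamma_{j,d}(t)\le2.\tag{14}$$
For small $\sigma_0$ we have $2\sigma^{1/3}\le c_1\mu$, so (14) at time $\tau$ places every unit in the absorbing ball.

At $t=0$, (14) follows from (E2). Assume it holds before step $t\le\tau$. Fix $\epsilon>0$ with $4\epsilon<1/3-b$ and $\epsilon\le\kappa/2$.

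**Step 2: gates and inner weights barely move.** At a step $s<t$, the change in $\tilde\gamma_{j,d}$ is at most $C\eta_s\alpha_s^{D-3}\sigma^{1/3}$, and $v_j$ moves by at most $C\eta_s\sigma^{1/3}$. Their total variation up to time $t$ is therefore at most
$$C\sigma^{1/3}\mu^{-1}\log\frac2{c_1\mu}\le\sigma^{3\epsilon}.\tag{15}$$
This gives the second part of (14) at time $t$.

**Step 3: primary weights are small on average.** Expanding the update of $\omega_j$ and using (13), for $s<t$,
$$S_{s+1}\le(1-\eta_s\mu)S_s+C\eta_s(1+\eta_sJ).$$
Hence $S_s/J\le C\sigma/\mu$ for all $s\le t$.

**Step 4: from the average to every unit.** Define the accumulated signal and its running maximum,
$$G_s=\sum_{i<s}\eta_i\frac{\alpha_i^{D-1}}{\alpha_{i+1}}\,g_i,\qquad N_t=\max_{s\le t}\|G_s\|_{C^1}.$$
Since $\sum_i\mu\eta_i\alpha_i\le1$ and $D\ge3$, we have $\|\mu G_s\|_{C^k}\le2C_k$. Apply Lemma 2 to $\mu G_s$ at the initial points $v_j(0)$, with $h_0=h_J$. Using $\mu\ge c\sigma^b$ and $h_J^{1/\epsilon}\le\sigma^2$, we obtain
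$$\|G_s\|_{C^1}\le C\mu^{-\epsilon}[G_s]^{1-\epsilon}+C\sigma\le C\sigma^{-2\epsilon}\big([G_s]+\sigma\big).\tag{16}$$

The update of the primary weights reads
$$\tilde\omega_j(s+1)-\tilde\omega_j(s)=\tilde\gamma_j^\odot(s)\,(G_{s+1}-G_s)(v_j(s)).$$
Summation by parts and (15) give, for $s\le t$,
$$\big\|\tilde\omega_j(s)-\omega_j(0)-\gamma_j^\odot(0)\,G_s(v_j(0))\big\|\le C\sigma^{3\epsilon}N_t.\tag{17}$$
Take the root mean square over $j$. Since $\gamma_j^\odot(0)\ge1$, Step 3 yields
$$[G_s]\le C\alpha_t^{-1}\sqrt{\sigma/\mu}+C\sigma^{3\epsilon}N_t.$$
Insert this into (16) and maximize over $s\le t$. The resulting term $C\sigma^\epsilon N_t$ can be absorbed on the left, leaving
$$\alpha_tN_t\le C\sigma^{(1-b)/2-2\epsilon}.$$
This exponent exceeds $1/3$. For small $\sigma_0$, (17) and (E2) now give
$$\|\omega_j(t)\|\le\|\omega_j(0)\|+C\alpha_tN_t\le2\sigma^{1/3},$$
which completes the induction. ∎

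### A.11 Proof of Corollary 3

Regard the per-sample loss as a function $\bar\ell(u)$ of the gated layer's output $u$. The block's input $z$ is bounded, its output lies in the unit ball, and the derivative of $\operatorname{Norm}$ at $z+u$ has norm at most $C/(1+\|u\|)$. By compactness,
$$0\le\bar\ell(u)\le C,\qquad (1+\|u\|)\,\|\nabla\bar\ell(u)\|\le C,$$
uniformly over the samples and the remaining parameters.

Define $r_t=-\nabla\bar\ell$ and $g_t(v)=\mathbb E[\varphi(z,v)^\top r_t]$. Then (13) holds. Equations (3) to (5) also hold, once $E_t$ includes the gradient in the remaining parameters. The risk is bounded, so (5) and (13) give (6). The proofs of Lemma 3 and Theorem 1 use the loss only through (3) to (6), and the proof of Theorem 4 uses it only through (13). ∎
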